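\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{Sharp Throughput-Delay Analysis of Random Linear Network Coding over a Fixed Field for Wireless Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source broadcasts blocks of $k$ packets to $n$ users by random linear network coding (RLNC). The users have independent and identically distributed finite-state Markov erasure channels that satisfy a support condition. The limiting throughput for $k\sim r\ln n$ is known under the idealization that any $k$ coded packets suffice for decoding. We determine the mean decoding delay of this ideal system within a bounded number of slots, uniformly over all $n\ge2$ and $k\ge1$. We then remove the idealization. Over any fixed finite field, the shared coding coefficients make the users dependent, and the throughput has three phases, separated by two critical values of $k/\ln n$. We give the mean delay in every phase and across both transitions with additive error $O(1+\sqrt{(\ln n)/k})$. This error is bounded whenever the throughput stays away from zero. As a consequence, we find exactly which field sizes attain the ideal limiting throughput at a given $r$. We also extend the analysis, with a larger error term, to finitely many classes of users with different time correlated channels.
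\end{abstract}

\section{Introduction}
When a base station delivers the same content to many users over lossy links, the slowest user sets the pace. Coding over a block of $k$ packets averages out the losses of each user, but a long block takes long to decode. The block size must therefore be matched to the number of users $n$. The relevant metrics are the \emph{decoding delay} of a block and the \emph{throughput} $\eta$, which is $k$ divided by the mean decoding delay.

Swapna, Eryilmaz and Shroff \cite{SES} studied this tradeoff for RLNC over two-state Markov channels with erasure probability $p$. Their main theorem says that $\eta$ tends to zero if $k=o(\ln n)$, tends to $1-p$ if $k=\omega(\ln n)$, and stays above a positive constant if $k=\Theta(\ln n)$. Yang and Shroff \cite{YS} later found the exact limit when $k/\ln n$ converges. Both results are of first order, and both assume that any $k$ coded packets can be decoded, which amounts to an infinite field.

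We sharpen these results and extend them to RLNC over a field of any fixed size $d$. Our standing assumption is Condition~\ref{cond} below. It covers the two-state channel in which erasure bursts of every length are possible, and Markov channels of any order with no forbidden erasure pattern. Under it we prove the following.
\begin{itemize}
\item For the ideal system, one formula gives $k/\eta$ within $O(1)$ slots for all $n\ge2$ and $k\ge1$. No relation between $n$ and $k$ is assumed.
\item For $d<\infty$ there are two further phase transitions, at $k=r_1\ln n$ and $k=r_2\ln n$, where $0<r_1<r_2<\infty$. We determine $k/\eta$ everywhere with error $O(1+\sqrt{(\ln n)/k})$. For $k=\Theta(\ln n)$ this gives the throughput within $O(1/\ln n)$.
\item If $k/\ln n\to r\in(0,\infty)$, then RLNC over $\F_d$ attains the limit of \cite{YS} if and only if $r\ge r_2$. If $k/\ln n$ exceeds $r_2$ by a fixed margin, its mean delay is within $O(1)$ slots of the best linear block scheme, even one that uses a larger field and full feedback.
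\end{itemize}

Section~\ref{sec:related} reviews earlier work and illustrates the role of the field. Section~\ref{sec:model} defines the model, and Section~\ref{sec:analysis} states and proves the main theorem. We evaluate the formulas in Section~\ref{sec:num}, give two extensions in Section~\ref{sec:ext}, and conclude in Section~\ref{sec:conc}.

\section{Related Work and Motivating Example}\label{sec:related}
The closest work is \cite{YS}. For the ideal system it gives the limiting throughput over ergodic Markov channels of any order, some of which fall outside Condition~\ref{cond}. It also gives a lower bound for finite $n$ and $k$ over two-state channels. For fixed $k$ and memoryless channels, the ideal delay is a maximum of negative binomial variables, whose mean was expanded in \cite{GP}.

For finite fields and memoryless channels, Xie and Weber \cite{XW} bound the moments of the delay. They model the users' delays as independent and do not let $k$ grow with $n$. Su, Sun and Zhang \cite{SSZ} show that the binary field is asymptotically optimal per packet as $k\to\infty$ with $n$ fixed. Tsimbalo, Tassi and Piechocki \cite{TTP} take the dependence between users into account and bound the probability that all of them decode.

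Our three phases have a classical counterpart. For memoryless channels, their leading terms correspond to the sphere-packing, straight-line and expurgated error exponents \cite{Gal}. Barg and Forney \cite{BF} proved that a typical linear code attains the expurgated exponent at low rates on the binary symmetric channel. Mora and Rivoire \cite{MR} derived the erasure analogue by methods of statistical physics. What is new here is a proof for the broadcast throughput that allows channel memory and reaches the additive accuracy stated above.

The proofs use several known ideas. These are exponential tilting with a normal approximation \cite{BR,Hw}, quantile coupling through the signed root of the rate function \cite{HT}, and the second moment method for mutual covering (see \cite{LYV} and its references).

\begin{example}
Let $k=1$ and $d=2$, and let the channels be memoryless. In each slot the source sends either the packet or the zero vector, with equal probability. It needs $\ln n/\ln(1/p)+O(1)$ useful slots on average, so its mean delay is $2\ln n/\ln(1/p)+O(1)$. The ideal model predicts half of this. A model with independent user delays predicts $\ln n/\ln(2/(1+p))+O(1)$. For $p=0.1$ the true coefficient of $\ln n$ is $0.87$, while the two predictions are $0.43$ and $1.67$. Thus the field size and the dependence between users both matter at first order.
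\end{example}

\section{System Model}\label{sec:model}
\begin{definition}[Time Correlated Erasure Channel]
The channels of the $n$ users are independent Markov chains on a finite set, with a common transition matrix $P$. Each state is labeled \textsc{on} or \textsc{off}, and a user receives the packet of a slot exactly when its state is \textsc{on}. We write $P=P_0+P_1$, where $P_0$ retains the columns of the \textsc{off} states and $P_1$ those of the \textsc{on} states.
\end{definition}

\begin{condition}\label{cond}
The matrix $P$ is irreducible and some state is \textsc{on}. There is an $l\ge1$ such that, in every product of $l$ factors from $\{P,P_0\}$, all rows have the same nonempty support.
\end{condition}

The condition implies that $P^l$ is positive and that $P_0$ has no zero row. Let $\pi$ be the stationary law and $p\in(0,1)$ the stationary erasure probability.

The two-state channel of \cite{SES} moves from \textsc{on} to \textsc{off} with probability $\alpha$ and back with probability $\beta$. It satisfies the condition with $l=2$ when $0<\alpha\le1$ and $0<\beta<1$.\footnote{The case $\beta=1$ must be excluded. Two consecutive erasures are then impossible, so the ideal throughput is at least $1/2$ for all $n$ and $k$.} So does any erasure process of Markov order $l$ whose conditional erasure probabilities lie in $(0,1)$, with the last $l$ outcomes as the state.

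\begin{definition}[RLNC]
In slot $t$ of a block, the source sends the combination of its $k$ packets with coefficient vector $\mathbf g_t$. These vectors are independent, uniform on $\F_d^k$, and independent of the channels. A user decodes once its received vectors span $\F_d^k$. The next block starts when all users have decoded. In the \emph{ideal system}, denoted by $d=\infty$, a user decodes after any $k$ receptions.
\end{definition}

\begin{definition}[Decoding Delay and Throughput]
The decoding delay $U_d$ is the number of slots spent on a block. The throughput $\eta_d(n,k)$ is the long-run number of packets delivered to all users per slot.
\end{definition}

The channel states at the ends of successive blocks form a finite Markov chain. By the renewal-reward theorem, the throughput exists almost surely, and $k/\eta_d$ is a weighted average of $\E U_d$ over initial channel states. It therefore suffices to estimate $\E U_d$ uniformly in the initial states. From now on the states in slot $0$ are arbitrary and fixed. We let $R_t$ be the number of \textsc{on} slots of a user among $1,\dots,t$, and $Y_i$ the time of the $k$th reception of user $i$. Thus $U_d\ge U_\infty=\max_iY_i$.

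For $d<\infty$, say that a user \emph{misses} a sequence $x\in\F_d^{\mathbb N}$ up to time $t$ if it is \textsc{off} in every slot $j\le t$ with $x[j]\ne0$. Choose a nonzero vector $u$ on each of the $N=(d^k-1)/(d-1)$ lines through the origin of $\F_d^k$, and define the codeword $x_u[j]=\langle u,\mathbf g_j\rangle$. These $N$ codewords are uniform and pairwise independent, and
\begin{equation}\label{eq:miss}
U_d>t\iff\text{some user misses some codeword up to time }t.
\end{equation}

Let $w_t(x)$ be the probability that a stationary user misses $x$ up to time $t$, and let $\chi(y)$ be the spectral radius of $P_0+yP_1$. With $x$ uniform, define
\begin{equation}
\varphi(\theta)=-\ln\chi(e^{-\theta}),\qquad
\psi(s)=-\lim_{t\to\infty}\frac1t\ln\E[w_t(x)^s].
\end{equation}
Lemma~\ref{lem:tilt} shows that the limit exists and that both functions are increasing and strictly concave. Explicit forms appear in Section~\ref{sec:num}. The identity $\E w_t(x)=\E d^{-R_t}$ for a stationary user gives $\psi(1)=\varphi(\ln d)$. We set
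\begin{equation}
\tau=\varphi(\ln d),\qquad
r_1=\frac1{\ln d}\Big(\frac{\tau}{\psi'(1)}-1\Big),\qquad
r_2=\Big(\frac{\tau}{\varphi'(\ln d)}-\ln d\Big)^{-1}.
\end{equation}

Throughout, $L=\ln n$, and $\Phi=1-\bar\Phi$ is the standard normal distribution function. Let $m_n$ be the mean of the maximum of $n\ge2$ independent standard normal variables. It is standard (see, e.g., \cite{Res}) that this maximum has variance $O(1/L)$ and that
\begin{equation}\label{eq:mn}
0<m_n^2/2\le L,\qquad m_n^2/2=L-\tfrac12\ln L+O(1).
\end{equation}
The positive constants $c,C$ may change from line to line. These constants, and those in $O(\cdot)$ and $\asymp$, depend only on the channel, on $d$, and on any auxiliary parameter declared fixed.

\section{Analysis of RLNC over a Fixed Field}\label{sec:analysis}
Our main result is expressed through
\begin{equation}\label{eq:T}
T=T(n,k)=\min_{\theta>0}\frac{m_n^2/2+(k-\frac12)\theta}{\varphi(\theta)}.
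\end{equation}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}, and fix a prime power $d$. Then $0<r_1<r_2<\infty$, and the following hold uniformly over $n\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(a)] In the ideal system,
\[
\frac{k}{\eta_\infty(n,k)}=T+O(1).
\]
\item[(b)] If $k\ge r_2L$, then
\[
\frac{k}{\eta_d(n,k)}=T+\frac1\tau\ln\frac{k}{k-r_2L+\sqrt k}+O(1).
\]
\item[(c)] If $r_1L\le k\le r_2L$, then
\[
\frac{k}{\eta_d(n,k)}=\frac{L+k\ln d}{\tau}+O(1).
\]
\item[(d)] If $k\le r_1L$, then
\[
\frac{k}{\eta_d(n,k)}=\min_{0<s\le1}\frac{k\ln d-\frac12\ln k+sL}{\psi(s)}
+\frac1\tau\ln\frac{L}{r_1L-k+\sqrt L}+O\big(\sqrt{L/k}\big).
\]
\end{enumerate}
In each case the same estimate holds for the mean of the decoding delay $U$ from any initial states. Moreover, if $\hat T$ is the right side without its error term, then
\begin{equation}\label{eq:conc}
\E|U-\hat T|=O\big(\sqrt{k/L}+\sqrt{L/k}\big).
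\end{equation}
\end{theorem}

The phases can be understood from \eqref{eq:miss}. In (b), the delay is set by a user with unusually few receptions. In (d), it is set by a codeword that is unusually easy to miss. In (c), it is set by a coincidence between one of many users and one of many codewords. We first study one user and one codeword, and then pass to the whole system.

\subsection{Estimates for One User and One Codeword}
Let $\Gamma$ be the left shift on $\F_d^{\mathbb N}$. A function is \emph{H\"older} if it changes by $O(e^{-cj})$ between sequences that agree in their first $j$ entries.

\begin{lemma}\label{lem:V}
There is a H\"older function $g\ge0$, with $g(0,0,\dots)=0<g(1,1,\dots)$, such that a user with any initial state misses $x$ up to time $t$ with probability $\asymp e^{-V_t(x)}$, where $V_t(x)=\sum_{j=0}^{t-1}g(\Gamma^jx)$.
\end{lemma}
\begin{IEEEproof}
Let $M(0)=P$ and $M(a)=P_0$ for $a\ne0$. The probabilities in question are the entries of $v_t(x)=M(x[1])\cdots M(x[t])\mathbf 1$, and $w_t=\pi v_t$.

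We use Hilbert's projective metric on positive vectors. A nonnegative matrix without zero rows does not expand this metric. A positive matrix has an image of finite diameter and contracts the metric by a factor less than one \cite{Bir}. By Condition~\ref{cond}, a product of $l$ factors is positive once its zero columns are deleted. Hence all $v_t(x)$ lie within bounded distance of $\mathbf 1$. Also, $v_t(x)$ and $v_{t'}(x')$ are at distance $O(e^{-cj})$ if $t,t'\ge j$ and $x,x'$ agree in their first $j$ entries.

It follows that $v(x)=\lim_t v_t(x)/w_t(x)$ exists, that $g(x)=-\ln\big(\pi M(x[1])v(\Gamma x)\big)$ is H\"older, and that
\[
\ln w_{t-1}(\Gamma x)-\ln w_t(x)=g(x)+O(e^{-ct}).
\]
Telescoping gives $w_t\asymp e^{-V_t}$. We have $g\ge0$ because $\pi M(a)\le\pi$. Finally, $w_t(0,0,\dots)=1$, while $w_t(1,1,\dots)$ decays exponentially by irreducibility.
\end{IEEEproof}

In the next lemma, $(W_t,f)$ is either $(R_t,\varphi)$ with $s\in[-1,\infty)$, or $(V_t(x),\psi)$ with $x$ uniform and $s\in[0,2]$. We write $\PP_s$ for the law with density proportional to $e^{-sW_t}$, and put $\sigma^2=t|f''(s)|$.

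\begin{lemma}\label{lem:tilt}
The function $f$ is analytic, with $f(0)=0$ and $f'>0>f''$. Also $\varphi'(0)=1-p$, $\varphi(\infty)<\infty$, and $\varphi'(s)\asymp-\varphi''(s)\asymp e^{-s}$. Uniformly in $s$ and $t\ge1$,
\begin{equation}\label{eq:mgf}
\E e^{-sW_t}=\exp\{-tf(s)+O(\min(1,|s|))\}.
\end{equation}
Under $\PP_s$, the variable $W_t$ has mean $tf'(s)+O(1)$ and variance $\sigma^2+O(1)$, and
\begin{equation}\label{eq:BE}
\sup_z\big|\PP_s(W_t\le tf'(s)+\sigma z)-\Phi(z)\big|\le C/\sigma.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use the following facts \cite[Theorem 2.2 and Chapter 4]{PP}. Let $h$ be a real H\"older function on a mixing shift of finite type. Its transfer operator has a simple positive leading eigenvalue with a positive eigenfunction, and the rest of the spectrum lies in a smaller disc. The eigenvalue and its projection depend analytically on $h$. The logarithm of the eigenvalue has positive second derivative in any real H\"older direction whose averages over two periodic orbits differ.

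For $V_t$, we have $\E e^{-zV_t}=\E(\mathcal L_z^t1)(x)$, where $\mathcal L_zh(x)=d^{-1}\sum_ae^{-zg(ax)}h(ax)$. The sequences $(0,0,\dots)$ and $(1,1,\dots)$ are two orbits with different averages. For $R_t$, the quantity $\E y^{R_t}$ is an entry of $(P_0+yP_1)^t\mathbf 1$. Here we compare a cycle of \textsc{off} states with a cycle through an \textsc{on} state. In both cases $f''<0$ on $\mathbb R$. Since $f$ is nondecreasing, $f'>0$.

To cover large $s$ for $R_t$, consider $y=0$. Let $J$ be the common support of the rows of $P_0^l$. The $J\times J$ block of $P_0^l$ is positive, and the columns outside $J$ vanish. Hence $\chi(0)>0$ is a simple, strictly dominant eigenvalue of $P_0$. Its right eigenvector $\mathbf v$ is positive, and its left eigenvector $\mathbf u\ge0$ has support $J$. The equation $\mathbf uP_0=\chi(0)\mathbf u$ shows that a transition from $J$ to an \textsc{off} state stays in $J$. As $J$ contains only \textsc{off} states, irreducibility gives a transition from $J$ to an \textsc{on} state. Thus $\chi'(0)=\mathbf uP_1\mathbf v/\mathbf u\mathbf v>0$, which yields $\varphi'(s)\asymp-\varphi''(s)\asymp e^{-s}$. Analytic perturbation now gives
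\begin{equation}\label{eq:pgf}
\E y^{R_t}=\chi(y)^t\big(A(y)+O(e^{-ct})\big)
\end{equation}
on a complex neighborhood of $[0,e]$, where $A$ is analytic and is positive on $[0,e]$.

In both cases, then, for large $t$ and complex $z$ in a disc of fixed radius,
\[
\ln\E e^{-(s+z)W_t}=-tf(s+z)+O(1),\qquad |f'''(s+z)|\le C|f''(s)|.
\]
The remainder is analytic and vanishes at $s+z=0$. Cauchy's estimates bound its derivatives. This gives \eqref{eq:mgf}, the mean, the variance, and $\varphi'(0)=1-p$. For real $|\xi|\le c$ it also gives
\[
\ln\E_se^{\mathrm i\xi(W_t-tf'(s))}=-\sigma^2\xi^2/2+O(\sigma^2|\xi|^3+|\xi|).
\]
By Esseen's smoothing inequality \cite[Section XVI.3]{Fel}, the left side of \eqref{eq:BE} is at most
\[
C\int_{-c}^c(1+\sigma^2\xi^2)e^{-\sigma^2\xi^2/4}\,d\xi+C/\sigma=O(1/\sigma).
\]
For bounded $t$ the claims are immediate, since $W_t$ is bounded and $\PP(R_t=0)>0$.
\end{IEEEproof}

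We will use two consequences of \eqref{eq:BE}. First, the $\PP_s$-mean of a function of $W_t$ with total variation $O(1)$ is within $O(1/\sigma)$ of its Gaussian value. Second, consider an interval within $O(\sigma)$ of $tf'(s)$ whose length $\ell$ lies between a large constant $C_0$ and $\sigma$. Its $\PP_s$-probability is at least $c\ell/\sigma$. We call this the \emph{interval bound}.

Define $I(t,j)=\sup_\theta\{t\varphi(\theta)-\theta j\}$.

\begin{lemma}\label{lem:tail}
Fix $\epsilon>0$. For integers $0\le j\le(1-p-\epsilon)t$,
\[
\PP(R_t\le j)\asymp(j+1)^{-1/2}e^{-I(t,j)}.
\]
\end{lemma}
\begin{IEEEproof}
For $j=0$, let $s\to\infty$ in \eqref{eq:mgf}. Otherwise choose $\theta\ge c$ with $t\varphi'(\theta)=j$, so that $\sigma^2\asymp j$. By \eqref{eq:mgf},
\[
\PP(R_t\le j)\asymp e^{-I(t,j)}\sum_{h\ge0}e^{-\theta h}\,\PP_\theta(R_t=j-h).
\]
Every atom is $O(1/\sigma)$ by \eqref{eq:BE}, which proves the upper bound.

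For the lower bound, first suppose that $y=e^{-\theta}$ is below a small constant. Then $t\asymp j/y$. Expanding $\ln\chi$ about $y$ in \eqref{eq:pgf} gives, for $|\xi|\le\pi$,
\[
\E_\theta e^{\mathrm i\xi(R_t-j)}=(1+O(y))\exp\{j(e^{\mathrm i\xi}-1-\mathrm i\xi)+O(jy\xi^2)\}.
\]
This is within $Cy(1+j\xi^2)e^{-cj\xi^2}$ of the characteristic function of a centered Poisson variable with parameter $j$. Fourier inversion yields
\[
\PP_\theta(R_t=j)=e^{-j}j^j/j!+O(y/\sqrt j)\ge c/\sqrt j.
\]
In the remaining case $\theta$ is bounded, and we apply the interval bound to $[j-C_0,j]$. This covers all but finitely many pairs $(t,j)$, and those are covered by $\PP(R_t=0)>0$.
\end{IEEEproof}

The next lemma separates the two critical ratios.

\begin{lemma}\label{lem:sep}
For each $s_0\in(0,1)$ there is $\gamma>0$ such that
\begin{equation}\label{eq:sep}
\psi(s)\le s\,\varphi\big((\ln d)/s\big)-\gamma(1-s),\qquad s_0\le s\le1.
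\end{equation}
Consequently $0<r_1<r_2<\infty$.
\end{lemma}
\begin{IEEEproof}
Put $\theta=(\ln d)/s$. Let $S$ be the path of a stationary channel over slots $0,\dots,t$, with law $\PP$. Define a joint law $Q$ of $S$ and $x\in\F_d^t$ as follows. The path has law $\PP_\theta$. Given the path, $x$ is zero in the \textsc{on} slots and has independent uniform entries in the others. Let $\mathcal I$ be the mutual information of $S$ and $x$, and let $D$ denote relative entropy.

The law $Q_{S|x}$ is supported on the paths that miss $x$, so $\ln w_t(x)\ge-D(Q_{S|x}\|\PP)$. Therefore
\[
\E_Q\ln w_t\ge-D(Q_S\|\PP)-\mathcal I=\theta\,\E_QR_t-t\varphi(\theta)-\mathcal I+O(1).
\]
Also $D(Q_x\|\mathrm{uniform})=(\ln d)\E_QR_t-\mathcal I$. By Jensen's inequality,
\[
\ln\E w_t^s\ge s\,\E_Q\ln w_t-D(Q_x\|\mathrm{uniform})\ge-st\varphi(\theta)+(1-s)\mathcal I-O(1).
\]
It remains to show that $\mathcal I\ge\gamma t-O(1)$.

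By \eqref{eq:mgf}, the transition probabilities under $Q$ are within constant factors of those of $P$. Since $P_0$ has no zero row, the conditional probability $q_j$ that slot $j$ is \textsc{on}, given the earlier states, is at most $1-c$. Given those states, the mutual information between the label of slot $j$ and $x[j]$ is a fixed concave function of $q_j$. This function vanishes at $0$ and is positive at $1-c$, so it is at least $c'q_j$. The chain rule gives $\mathcal I\ge c'\E_QR_t=c't\varphi'(\theta)-O(1)$, which proves \eqref{eq:sep}.

The two sides of \eqref{eq:sep} agree at $s=1$. Comparing left derivatives there gives $\psi'(1)+(\ln d)\varphi'(\ln d)>\tau$. This is equivalent to
\[
\frac{r_1}{r_2}=\Big(\frac\tau{\psi'(1)}-1\Big)\Big(\frac{\tau}{(\ln d)\varphi'(\ln d)}-1\Big)<1.
\]
Both factors are positive by strict concavity.
\end{IEEEproof}

\subsection{Throughput and Delay Analysis}
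Put $K=k-\frac12$. By \eqref{eq:T}, $T$ is the unique number larger than $K/(1-p)$ with $I(T,K)=m_n^2/2$. We begin with long blocks, for which the field size costs only a bounded number of slots.

\begin{lemma}\label{lem:long}
There is $\epsilon_0>0$ such that, whenever $L\le\epsilon_0k$,
\[
\E U_\infty=T+O(1),\qquad \E|U_\infty-T|=O(\sqrt{k/L}),\qquad \E[U_d-U_\infty]=O(1).
\]
\end{lemma}
\begin{IEEEproof}
We choose a small constant $\delta$ below, and then choose $\epsilon_0$ small in terms of $\delta$. Since $L\ge\ln2$, this makes $k$ large.

For $t/K$ near $1/(1-p)$, let $\theta$ solve $t\varphi'(\theta)=K$, and put
\[
z=z(t)=\operatorname{sgn}(\theta)\sqrt{2I(t,K)}=\theta\sigma(1+O(\theta)).
\]
Then $z/\sqrt K$ is an analytic function of $t/K$ with positive derivative. The inverse $H$ of $z(\cdot)$ thus satisfies $H'\asymp\sqrt k$ and $H''=O(1)$ on $[-3\delta\sqrt k,3\delta\sqrt k]$. For $\epsilon_0\le\delta^2/8$ we have $m_n\le\delta\sqrt k/2$ and $T=H(m_n)$.

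Let $\mu(y)=e^{y^2/2}\bar\Phi(y)$. For integer $t$ with $\theta\ge0$, \eqref{eq:mgf} and \eqref{eq:BE} give
\[
\PP(Y_i>t)=e^{-z^2/2+O(\theta)}\E_\theta[e^{\theta(R_t-K)};R_t<K]
=e^{-z^2/2+O(\theta)}\big(\mu(\theta\sigma)+O(k^{-1/2})\big).
\]
For $y\ge0$ we have $\mu(y)\le C/(1+y)$ and $|\mu'(y)|\le C/(1+y^2)$. Also $\theta\sigma-z=O(z^2/\sqrt k)$. Hence
\[
\PP(Y_i\le t)=\Phi(z)+O(e^{-z^2/2}/\sqrt k).
\]
For $\theta<0$ the same estimate follows by tilting the event $R_t>K$. If $\delta$ is small, we conclude that
\[
\Phi(z-C/\sqrt k)\le\PP(Y_i\le t)\le\Phi(z+C/\sqrt k),\qquad |z|\le3\delta\sqrt k.
\]
Represent each $Y_i$ as the quantile transform of a standard normal variable $Z_i$, with the $Z_i$ independent. Then $Y_i$ is nondecreasing in $Z_i$, and $Y_i=H(Z_i)+O(1)$ when $|Z_i|\le2\delta\sqrt k$.

Let $Z=\max_iZ_i$ and $\mathcal G=\{|Z|\le\delta\sqrt k\}$. On $\mathcal G$,
\[
U_\infty=H(Z)+O(1)=T+H'(m_n)(Z-m_n)+O\big(1+(Z-m_n)^2\big).
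\]
We have $\PP(\mathcal G^c)\le2ne^{-\delta^2k/2}$ and $\E U_\infty^2\le\sum_i\E Y_i^2\le Cnk^2$. By Cauchy--Schwarz, $\mathcal G^c$ contributes $O(1)$ to the means of $U_\infty$ and of $|T+H'(m_n)(Z-m_n)|$. The first two claims follow, since $Z$ has mean $m_n$ and variance $O(1/L)$.

Now let user $i$ decode over $\F_d$ at time $Y_i+\Delta_i$. Any $k+j$ independent uniform vectors fail to span $\F_d^k$ with probability at most $Nd^{-k-j}\le d^{-j}$. The strong Markov property and \eqref{eq:mgf} therefore give $\PP(\Delta_i>h\mid Y_1,\dots,Y_n)\le Ce^{-\tau h}$. Thus
\begin{equation}\label{eq:over}
\E[U_d-U_\infty]\le\sum_i\E(Y_i+\Delta_i-U_\infty)^+\le C\,\E\sum_ie^{-\tau(U_\infty-Y_i)}.
\end{equation}
The event $\mathcal G^c$ contributes at most $Cn\PP(\mathcal G^c)=O(1)$. On $\mathcal G$,
\[
\tau(U_\infty-Y_i)\ge\nu\min(Z-Z_i,\delta\sqrt k)-C,
\]
where $\nu=c\sqrt k$ and $c$ need not change when $\delta$ is decreased. Choose $\delta$ and $\epsilon_0$ so that $\delta\sqrt k\le\nu/2$ and $ne^{-\nu\delta\sqrt k}\le1$. It remains to bound $\E[\sum_ie^{-\nu(Z-Z_i)};\mathcal G]$.

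Given $Z=z\le\nu/2$, each of the other $n-1$ variables contributes
\[
\frac1{\Phi(z)}\int_0^\infty e^{-\nu y}\Phi'(z-y)\,dy\le\frac{2\Phi'(z)}{\nu\Phi(z)}\le C\,\frac{\bar\Phi(z)}{\Phi(z)},
\]
where we used $\Phi'(z)\le(1+z^+)\bar\Phi(z)$. Since $\Phi(Z)$ is a maximum of $n$ uniform variables, $\E[\bar\Phi(Z)/\Phi(Z)]=1/(n-1)$. Hence \eqref{eq:over} is $O(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:short}
Fix $\epsilon>0$. If $L\ge\epsilon k$, then $\E|U_\infty-T|=O(1)$.
\end{lemma}
\begin{IEEEproof}
We may take $n$ large, since only finitely many pairs $(n,k)$ remain. By \eqref{eq:T}, $T\asymp L$. Thus $I(T,K)/T\ge c$, so $K/t\le1-p-c'$ for all $t\ge T-\sqrt T$.

For such $t$ and $0<j\le K$, the maximizer in $I(t,j)$ satisfies $\theta\ge c$ and $\theta=\ln(t/j)+O(1)$. Moreover $\partial_jI=-\theta$ and $\partial_tI=\varphi(\theta)\ge c$. Integrating in $j$ gives
\[
I(t,k-1)=I(t,K)+\tfrac12\ln(t/k)+O(1).
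\]
Lemma~\ref{lem:tail} and \eqref{eq:mn} now yield
\[
q(t):=\sum_i\PP(Y_i>t)\asymp nt^{-1/2}e^{-I(t,K)}\asymp(T/t)^{1/2}e^{I(T,K)-I(t,K)}.
\]
For $t\ge T$ we get $\PP(U_\infty>t)\le q(t)\le Ce^{-c(t-T)}$. For $T-\sqrt T\le t\le T$, independence gives $\PP(U_\infty\le t)\le e^{-q(t)}\le Ce^{-c(T-t)}$. By monotonicity, all smaller $t$ together contribute at most $CTe^{-c\sqrt T}$. Summing over $t$ proves the lemma.
\end{IEEEproof}

For a finite field, the union bound in \eqref{eq:miss} can be grouped by users or by codewords. To handle both at once, put $\kappa=k\ln d$ and define two \emph{sides}:
\[
\begin{array}{l|cccc}
 &W_t&f(s)&a&b\\\hline
\text{user side}&R_t\ln d&\varphi(s\ln d)&L&\kappa\\
\text{code side}&V_t&\psi(s)&\kappa&L
\end{array}
\]
On either side $f(1)=\tau$. Let
\[
\Psi(t)=e^a\,\E\min(1,e^{b-W_t}),\qquad
G(s)=\frac{f(s)}{f'(s)}-s,\qquad
F(a,b)=\min_{0<s\le1}\frac{a+sb}{f(s)}.
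\]
We have $G(0)=0$ and $G'=-ff''/(f')^2\asymp s$ on $(0,2]$, and
\begin{equation}\label{eq:der}
\frac{\partial}{\partial s}\,\frac{a+sb}{f(s)}=\frac{bf'(s)}{f(s)^2}\Big(G(s)-\frac ab\Big).
\end{equation}
Hence the minimizer in $F(a,b)$ solves $G(s)=a/b$ if $a/b\le G(1)$, and equals $1$ otherwise. The inequality $a/b\le G(1)$ means $k\ge r_2L$ on the user side and $k\le r_1L$ on the code side. From now on $s$ denotes this minimizer, and
\[
t_0=F(a,b),\qquad t_*=t_0-\frac{\ln(1+s(1-s)\sqrt b)}{f(s)}.
\]
If $a=O(b)$, then $f(s)\asymp s\asymp\sqrt{a/b}$, $t_0\asymp b$, and $0\le t_0-t_*\le C\sqrt b$.

\begin{lemma}\label{lem:side}
On either side, suppose that $a=O(b)$ and that $b$ is large.
\begin{enumerate}
\item[(i)] For $t\ge t_*-\sqrt b$ we have $\Psi(t)\le Ce^{f(s)(t_*-t)}$. If also $t\le t_*$, then $\Psi(t)\ge ce^{f(s)(t_*-t)}$.
\item[(ii)] If $s$ is bounded away from $1$, $t_*-\sqrt b\le t\le t_*$, and $0\le v=O(\sqrt b)$, then
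\[
e^a\,\PP(W_t\le b-v)\ge ce^{f(s)(t_*-t)-sv}.
\]
\item[(iii)] If $a/b\le G(1)$, $a'=a-\frac12\ln a+O(1)$, and $ca\le a'\le a$, then
\[
t_*=F(a',b)-\frac1\tau\ln\Big(G(1)-\frac ab+\frac1{\sqrt b}\Big)+O(1/s).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\omega(y)=\min(e^{sy},e^{-(1-s)y})$. By \eqref{eq:mgf},
\[
\Psi(t)\asymp e^{f(s)(t_0-t)}\,\E_s\omega(W_t-b).
\]
The function $\omega$ is at most $1$ and has total variation at most $2$. For $s<1$ its integral is $1/(s(1-s))$. So \eqref{eq:BE} gives $\E_s\omega(W_t-b)\le C/(1+s(1-s)\sqrt t)$, which is the upper bound in (i).

Now let $t_*-\sqrt b\le t\le t_*$, so that $\sigma\asymp\sqrt b$ and $t=t_0+O(\sigma)$. If $s=1$, then $b\le t_0f'(1)$, and $\E_s\omega(W_t-b)\ge\PP_s(W_t\ge b)\ge c$. If $s<1$, then $b=t_0f'(s)=tf'(s)+O(\sigma)$. Take $\ell=\min\{\sigma,C_0/\min(s,1-s)\}$. Then $\omega\ge e^{-C_0}$ on one of $[-\ell,0]$ and $[0,\ell]$. The interval bound gives $\E_s\omega(W_t-b)\ge c/(1+s(1-s)\sqrt b)$, which completes (i).

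Similarly, the left side of (ii) is of order
\[
e^{f(s)(t_0-t)-sv}\,\E_s[e^{s(W_t-b+v)};W_t\le b-v].
\]
Use the interval of length $\min(\sigma,C_0/s)$ that ends at $b-v$. It shows that the expectation is at least $c/(1+s\sqrt b)$, and (ii) follows.

For (iii), we have $\partial_aF=1/f(s)$ and $\partial_a^2F=-f'(s)/(bf(s)^2G'(s))$. The second derivative is $O(1/(sa))$ throughout $[a',a]$. By Taylor's theorem,
\[
F(a',b)=t_0-\frac{\ln a}{2f(s)}+O(1/s).
\]
Since $s\sqrt b\asymp\sqrt a\ge c$, we also have $1+s(1-s)\sqrt b\asymp\sqrt a\,(1-s+b^{-1/2})$. Therefore
\[
t_*=F(a',b)-\frac{\ln(1-s+b^{-1/2})}{f(s)}+O(1/s).
\]
Replacing $f(s)$ by $\tau$ costs $O(1/s)$, because $1/f(s)-1/\tau=O((1-s)/s)$ and $(1-s)\ln(1-s+b^{-1/2})$ is bounded. Finally, $1-s\asymp G(1)-G(s)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The order of the thresholds is given by Lemma~\ref{lem:sep}.

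\emph{Proof of (a):} Combine Lemmas~\ref{lem:long} and~\ref{lem:short}. They also give \eqref{eq:conc} for $U_\infty$.

\emph{Proof of (b)--(d):} We may assume $\epsilon_0\le1/(2r_2)$. If $L\le\epsilon_0k$, the logarithmic term in (b) is bounded, and Lemma~\ref{lem:long} gives all the claims. So let $k\le L/\epsilon_0$. As before, we may take $n$ large.

Use the user side if $k\ge\frac12(r_1+r_2)L$, and the code side otherwise. Then $a=O(b)$, $b\asymp L$, and $1/s\asymp1+\sqrt{L/k}$. We first check that $t_*=\hat T+O(1/s)$.
\begin{itemize}
\item In (c), $s=1$ and $t_*=(L+\kappa)/\tau$.
\item In (d), apply Lemma~\ref{lem:side}(iii) with $a'=\kappa-\frac12\ln k$.
\item In (b), apply it with $a'=m_n^2/2$. By \eqref{eq:der}, $F(a',b)$ is \eqref{eq:T} with $k$ in place of $K$. This change costs $O(1)$, since the minimizer in \eqref{eq:T} has $\theta/\varphi(\theta)\le T/K=O(1)$.
\end{itemize}
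It therefore suffices to prove that $\E|U_d-t_*|=O(1/s)$.

Fix $t$, and let $\mathcal M_{iu}$ be the event that user $i$ misses $x_u$ up to time $t$. Put $A_i=d^{k-R_{i,t}}$ and $B_u=ne^{-V_t(x_u)}$, where $R_{i,t}$ counts the receptions of user $i$. These are the values of $e^{b-W_t}$ on the two sides. Since $N\asymp d^k$, Lemma~\ref{lem:V} and the uniformity of the codewords give
\begin{equation}\label{eq:deg}
\sum_u\PP(\mathcal M_{iu}\mid\text{channel }i)\asymp A_i,\qquad
\sum_i\PP(\mathcal M_{iu}\mid x_u)\asymp B_u.
\end{equation}
By \eqref{eq:miss}, $\PP(U_d>t)$ is at most $C\sum_i\E\min(1,A_i)$, and also at most $C\sum_u\E\min(1,B_u)$. Lemma~\ref{lem:side}(i) then yields $\E(U_d-t_*)^+=O(1/s)$.

For the other direction we must show that
\begin{equation}\label{eq:goal}
\sum_{0\le t\le t_*}\PP(U_d\le t)=O(1/s).
\end{equation}
We distinguish three cases. The constant $\delta\in(0,r_1/2]$ is chosen in the first.

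\emph{Case 1: $r_1-\delta\le k/L\le r_2+\delta$.} Here $a\asymp b\asymp L$ and $s\ge c$. Define the weighted count
\[
\Sigma=\sum_{i,u}X_{iu},\qquad X_{iu}=\frac{\mathbf 1_{\mathcal M_{iu}}}{\max(1,A_i,B_u)}.
\]
Two terms with $i\ne i'$ and $u\ne u'$ are independent. Two distinct terms with the same $i$ are independent given channel $i$, and two with the same $u$ are independent given $x_u$. These statements need only pairwise independence of the codewords. By \eqref{eq:deg},
\[
\sum_u\E[X_{iu}\mid\text{channel }i]\le C,\qquad\sum_i\E[X_{iu}\mid x_u]\le C.
\]
Together with $X_{iu}\le1$, this gives $\operatorname{Var}\Sigma\le C\,\E\Sigma$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\PP(U_d\le t)=\PP(\Sigma=0)\le C/\E\Sigma.
\end{equation}

To estimate $\E\Sigma$, use $1/\max(1,A,B)\ge1/\max(1,A)-\mathbf 1\{B>1\}$. With \eqref{eq:deg}, this gives, for $\xi\in(0,1]$,
\[
\E\Sigma\ge c\sum_i\E\min(1,A_i)-C\sum_u\E B_u^{1+\xi}.
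\]
The same holds with users and codewords exchanged. Mark with a tilde the quantities of the side that we did not choose. For $t_*-\sqrt b\le t\le t_*$, Lemma~\ref{lem:side}(i) and \eqref{eq:mgf} give
\begin{equation}\label{eq:ES}
\E\Sigma\ge ce^{f(s)(t_*-t)}-C\exp\{\tilde a+(1+\xi)\tilde b-t\tilde f(1+\xi)\}.
\end{equation}
Because $r_1<r_2$, our choice of side ensures that $\tilde a/\tilde b\ge\tilde G(1)+c$. By \eqref{eq:der}, there are constants $\xi,\gamma>0$, independent of $\delta$, such that
\[
\frac{\tilde a+(1+\xi)\tilde b}{\tilde f(1+\xi)}\le\frac{L+\kappa}\tau-\gamma L.
\]
On the chosen side $1-s=O(\delta)$, so $t\ge(L+\kappa)/\tau-C\delta L-C\sqrt L$. Fix $\delta$ with $C\delta\le\gamma/2$. The last term of \eqref{eq:ES} is then $O(e^{-cL})$, and \eqref{eq:cheb} gives $\PP(U_d\le t)\le Ce^{-c(t_*-t)}$. By monotonicity, the terms with $t<t_*-\sqrt b$ sum to $O(Le^{-c\sqrt L})$. This proves \eqref{eq:goal}.

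\emph{Case 2: $k/L>r_2+\delta$.} Now $t_*=T+O(1)$. Since $U_d\ge U_\infty$, Lemma~\ref{lem:short} gives \eqref{eq:goal}.

\emph{Case 3: $k/L<r_1-\delta$.} We are on the code side, and $s$ is bounded away from $1$. For an integer $t\le t_*$, put
\[
h=t_*-\max\{t,\lceil t_*-\sqrt L\rceil\},\qquad v=\frac{h\psi(s)}{2s}\asymp h,\qquad q=\PP(V_t\le L-v).
\]
Since $V_t$ is nondecreasing in $t$, Lemma~\ref{lem:side}(ii) at time $t_*-h$ gives $Nq\ge ce^{\psi(s)h/2}$. By pairwise independence and Chebyshev's inequality, the probability that no codeword has $V_t\le L-v$ is at most $(1-q)/(Nq)$. If there is such a codeword, then given the code, the users miss it independently, each with probability at least $ce^v/n$. Hence
\[
\PP(U_d\le t)\le Ce^{-\psi(s)h/2}\,\PP(V_t>L-v)+\exp(-ce^v).
\]
The second terms sum to $O(1)$, because $t_*=O(L)$. The first terms with $t\ge t_*-\sqrt L$ sum to $O(1/s)$.

For the remaining $t$, the quantities $h$ and $v$ do not depend on $t$, and $\psi(s)h\asymp\sqrt k$ and $v=O(\sqrt L)$. The variable $V_t$ has mean $t\psi'(0)+O(1)$ and variance $O(L)$. By Chebyshev's inequality, the sum of $\PP(V_t>L-v)$ over $t\le(L-v)/\psi'(0)$ is $O(\sqrt L)$. There are only $O(\sqrt{kL})$ further terms, since
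\[
t_*\le t_0=L/\psi'(s)=L/\psi'(0)+O(\sqrt{kL}).
\]
The remaining $t$ thus contribute $O(e^{-c\sqrt k}\sqrt{kL})=O(\sqrt{L/k})$. This proves \eqref{eq:goal} and the theorem.
\end{IEEEproof}

\subsection{Limiting Throughput and the Required Field Size}
For $r>0$ define
\[
\Lambda_\infty(r)=\min_{\theta>0}\frac{1+r\theta}{\varphi(\theta)},\qquad
\Lambda_d(r)=\begin{cases}
\Lambda_\infty(r),&r\ge r_2,\\
(1+r\ln d)/\tau,&r_1\le r\le r_2,\\
\min_{0<s\le1}(s+r\ln d)/\psi(s),&r\le r_1.
\end{cases}
\]
Let $\theta^*(r)$ be the minimizer in $\Lambda_\infty(r)$.

\begin{corollary}\label{cor:lim}
Assume Condition~\ref{cond}, fix $d$ (a prime power or $\infty$), and let $n\to\infty$ with $k/\ln n\to r$. If $r=0$, then $\eta_d\to0$. If $r=\infty$, then $\eta_d\to1-p$. If $0<r<\infty$, then $\eta_d\to r/\Lambda_d(r)$. For finite $d$, this last limit equals the ideal one if and only if $r\ge r_2$, or equivalently $d\ge e^{\theta^*(r)}$.
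\end{corollary}
\begin{IEEEproof}
The limits follow by dividing the formulas of Theorem~\ref{thm:main} by $k$. The branches agree at $r_1$ and $r_2$ by \eqref{eq:der}. The minimizer $\theta^*$ is the unique solution of $\varphi(\theta)/\varphi'(\theta)-\theta=1/r$. The left side increases in $\theta$, so $r\ge r_2$ is equivalent to $\theta^*\le\ln d$.

If $r_1\le r<r_2$, then $\theta=\ln d$ is not the minimizer, so $\Lambda_d(r)>\Lambda_\infty(r)$. If $r<r_1$, the minimizing $s$ is less than $1$. With $\theta=(\ln d)/s$, Lemma~\ref{lem:sep} gives $\Lambda_d(r)>(1+r\theta)/\varphi(\theta)\ge\Lambda_\infty(r)$.
\end{IEEEproof}

For $d=\infty$, the corollary recovers the phase transition of \cite{SES} and the limit of \cite{YS} on our class of channels.

\section{Numerical Results}\label{sec:num}
For the two-state channel, $\chi(y)$ is the larger root of
\[
\chi^2-\big(1-\beta+(1-\alpha)y\big)\chi+(1-\alpha-\beta)y=0.
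\]
To find $\psi$, let $\rho_h=p+(1-p)(1-\alpha-\beta)^h$ be the $h$-step probability of going from \textsc{off} to \textsc{off}. A user that starts \textsc{off} misses $x$ with probability $\prod\rho_h$. The product runs over the gaps $h$ between successive nonzero positions of $x$, starting from slot $0$. The generating function in $t$ of the $s$th moment of this product is
\[
(1-y/d)^{-1}\Big(1-(d-1)\sum_{h\ge1}(y/d)^h\rho_h^s\Big)^{-1}.
\]
Its radius of convergence is $e^{\psi(s)}$. Since $\inf_h\rho_h>0$, it follows that $\psi(s)$ is the unique solution of
\[
(d-1)\sum_{h\ge1}d^{-h}\rho_h^{\,s}e^{h\psi(s)}=1.
\]

For a memoryless channel these formulas reduce to
\[
\varphi(\theta)=-\ln\big(p+(1-p)e^{-\theta}\big),\qquad
\psi(s)=-\ln\frac{1+(d-1)p^s}{d}.
\]
The ideal limiting throughput is $\eta=\varphi'(\theta^*)$, so the field size requirement of Corollary~\ref{cor:lim} becomes
\[
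d\ge\frac{(1-p)(1-\eta)}{p\,\eta}.
\]
For $p=0.1$ and $d=2$ we obtain $r_1\approx2.68$ and $r_2\approx26.6$. At $r=5$ the binary limiting throughput is about $0.669$, against $0.709$ for the ideal system. At $r=1$ the values are about $0.367$ and $0.503$. These numbers are evaluations of the formulas, not simulations.

\section{Extensions}\label{sec:ext}
\subsection{Other Linear Block Schemes}
Consider any scheme that sends in each slot one linear combination of the $k$ packets of the current block. It may use any field and any feedback. Every user needs at least $k$ receptions, so the block delay is at least $U_\infty$. Under Condition~\ref{cond}, Theorem~\ref{thm:main}(a) shows that its mean is at least $T-O(1)$. By part (b), for fixed $\delta>0$ and all $k\ge(r_2+\delta)\ln n$, RLNC over $\F_d$ is within $O(1)$ slots per block of the best such scheme.

\subsection{Asymmetric Time Correlated Channels}
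Asymmetric channels with memory were left open in \cite{SES}. The estimate \eqref{eq:conc} handles a fixed number of channel types.

\begin{corollary}
Fix $d$ (a prime power or $\infty$) and finitely many channels that satisfy Condition~\ref{cond}. Let $n_j\ge2$ users have channel $j$, with all users' channels independent. Let $\hat T_j$ be the main term of Theorem~\ref{thm:main} for class $j$ alone. Then the throughput $\eta$ of the whole system satisfies
\[
\frac k\eta=\max_j\hat T_j+O\Big(\max_j\Big\{\sqrt{k/\ln n_j}+\sqrt{(\ln n_j)/k}\Big\}\Big).
\]
\end{corollary}
\begin{IEEEproof}
The block delay is the maximum of the class delays $U^{(j)}$, and
\[
\big|\max_jU^{(j)}-\max_j\hat T_j\big|\le\sum_j|U^{(j)}-\hat T_j|.
\]
Apply \eqref{eq:conc} to each term and average over the initial states.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For independent, identically distributed channels that satisfy Condition~\ref{cond}, we have determined the mean decoding delay of RLNC within a bounded number of slots. This holds for all $n\ge2$ and $k\ge1$ in the ideal system, and for $k=\Omega(\ln n)$ over any fixed finite field. A finite field creates two transitions inside the logarithmic scaling regime, and it attains the ideal limiting throughput exactly from the upper one onward. For a finite field and $k=o(\ln n)$, our error term is $O(\sqrt{(\ln n)/k})$. A formula with bounded error throughout that range is not proved here.

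\begin{thebibliography}{99}
\bibitem{SES} B. T. Swapna, A. Eryilmaz, and N. B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.
\bibitem{YS} Y. Yang and N. B. Shroff, ``Throughput of rateless codes over broadcast erasure channels,'' arXiv:1207.7298, 2012.
\bibitem{GP} P. J. Grabner and H. Prodinger, ``Maximum statistics of $N$ random variables distributed by the negative binomial distribution,'' \emph{Combin. Probab. Comput.}, vol. 6, 1997.
\bibitem{XW} N. Xie and S. Weber, ``Delay on broadcast erasure channels under random linear combinations,'' arXiv:1310.4412, 2013.
\bibitem{SSZ} R. Su, Q. T. Sun, and Z. Zhang, ``Delay-complexity trade-off of random linear network coding in wireless broadcast,'' arXiv:1911.10501, 2019.
\bibitem{TTP} E. Tsimbalo, A. Tassi, and R. J. Piechocki, ``Reliability of multicast under random linear network coding,'' arXiv:1709.05477, 2017.
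\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{BF} A. Barg and G. D. Forney, ``Random codes: Minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{MR} T. Mora and O. Rivoire, ``Error exponents of low-density parity-check codes on the binary erasure channel,'' arXiv:cs/0605130, 2006.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol. 31, 1960.
\bibitem{Hw} H.-K. Hwang, ``On convergence rates in the central limit theorems for combinatorial structures,'' \emph{European J. Combin.}, vol. 19, 1998.
\bibitem{HT} P. Harremo\"es and G. Tusn\'ady, ``Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{LYV} J. Liu, M. H. Yassaee, and S. Verd\'u, ``Sharp bounds for mutual covering,'' arXiv:1901.00179, 2019.
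\bibitem{Res} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{Bir} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 85, 1957.
\bibitem{PP} W. Parry and M. Pollicott, \emph{Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics}, Ast\'erisque 187--188, 1990.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}
\end{document}
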